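# The Complexity of Optimal Partitioning for Quantitative Association Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Srikant and Agrawal measure the information lost by partitioning quantitative attributes with a partial completeness level $K$. For fixed $K$ and minimum support $m$, their equi-depth partitioning uses $O(n)$ intervals for each of $n$ attributes. We ask how much better an algorithm can do by adapting the partitioning to the table.

Fix $1<K<1/m$ and $\varepsilon>0$, and allow itemsets of any length. Suppose that three intervals per attribute achieve level $K$. We show that, unless P = NP, no polynomial-time algorithm using $n^{1-\varepsilon}$ intervals per attribute can guarantee any fixed level below the trivial level $1/m$. We also show that the least number of intervals for level $K$ is $\Sigma_2^p$-hard to approximate within $n^{1-\varepsilon}$. The $O(n)$ approximation ratio of equi-depth partitioning therefore has the best possible exponent, even with an NP oracle, unless the polynomial hierarchy collapses.

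In contrast, an oracle combined with a little slack removes the dependence on $n$. If $K-1$ may grow by a factor $1+\tau$, we obtain a ratio arbitrarily close to $K(1+1/\tau)$. For itemsets of bounded length, this algorithm runs in polynomial time without an oracle.

## 1 Introduction

Quantitative association rules were introduced in [SA96]. To mine them, each quantitative attribute is split into base intervals, and ranges are formed from adjacent intervals. An itemset such as $\{\langle\text{Age: }32..47\rangle\}$ may then be visible only through a generalization such as $\{\langle\text{Age: }30..49\rangle\}$. A partitioning is *$K$-complete* if every frequent itemset has a visible generalization with at most $K$ times its support.

For $n$ quantitative attributes and minimum support $m$, [SA96] shows that about
$$\frac{2n}{m(K-1)} \tag{1}$$
equi-depth intervals per attribute suffice. It also shows that equi-depth partitioning minimizes the number of intervals (Lemma 4 and Corollary 1 there). That optimality refers to the level as estimated from the heaviest base interval, and the true level can be much smaller. Section 2 gives a table on which equi-depth partitioning needs more than $n$ intervals per attribute, while another partitioning needs only a constant number.

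In this paper, we study the problem of finding a $K$-complete partitioning of a given table with the fewest intervals. We call it the **Optimal Partitioning** problem. Every partitioning has at least one interval per attribute, so (1) is an $O(n)$-approximation for fixed $m$ and $K$.

### 1.1 Two Obstacles

There are two separate obstacles to a better ratio.

- *"Detection".* We may be unable to find the itemsets that a partitioning represents badly. An NP oracle removes this obstacle.
- *"Exactness".* Even if we can find such itemsets, we may be unable to choose a few cuts that bring all of them down to level $K$. We may hope to avoid this by accepting a level $K'>K$.

We show that both obstacles must be removed, and that removing both is enough. The table gives the achievable ratio to the best $K$-complete partitioning, for fixed $m$, $1<K<K'<1/m$ and $\varepsilon>0$. The lower bounds allow itemsets of any length and assume that the polynomial hierarchy does not collapse.

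| | Output has level $K$ | Output has level $K'$ |
|---|---|---|
| Polynomial time | $O(n)$, but not $n^{1-\varepsilon}$ | $O(n)$, but not $n^{1-\varepsilon}$ |
| With an NP oracle | $O(n)$, but not $n^{1-\varepsilon}$ | $O(1)$ |

### 1.2 Our Approach

A reduction with gap $n^{1-\varepsilon}$ must withstand partitionings with almost $n^2$ cuts. In Section 3, we use graphs with large induced matchings to build attributes that withstand so many cuts. We call these attributes a *screen*.

Section 4 combines the screen with Label Cover to prove the "Detection" bound. Section 5 combines it with a succinct hitting set problem to prove the "Exactness" bound.

We give the algorithm in Section 6. It rests on one observation: a random record among those wrongly added to a badly represented itemset points, with constant probability, to a base interval containing a cut of the optimal partitioning. We also show that its dependence on the slack is nearly optimal when the oracle can only check partitionings.

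### 1.3 Related Work

Hardness results for finding quantitative rules appear in [WM98] and [AIP04]. They concern the existence of a rule, rather than the choice of base intervals. We know of no earlier hardness result for Optimal Partitioning, and of no guarantee better than the one implied by (1).

Other objectives for grid partitionings have been studied. For separating points in the plane by the fewest axis-parallel lines, there are a 2-approximation [CDKW05] and parameterized and exact algorithms [KMM+21] [KT26]. The work closest to our algorithm is [MS05], which partitions arrays by iterative reweighting in the manner of [BG95]. We use the same framework. Reweighting all sides of a violated itemset equally loses a factor of order $n$ in the standard analysis, and Lemma 4 is what avoids this loss.

Our reductions use several known tools. The graph in Lemma 1 is due to Alon, Moitra and Sudakov [AMS13]. The random tests in Section 4 are in the spirit of reductions for learning conjunctions [Fel06]. The use of dispersers for $\Sigma_2^p$-hardness of approximation is due to Umans [Uma99], with further developments in [TUZ07] and [DU09]. Lemma 3 is a version of that technique with the parameters we need.

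## 2 Problem Statement

A table is a multiset of records, with $n$ quantitative attributes and possibly some categorical ones. As in [SA96], only the order of the values of a quantitative attribute matters, so we may number them $0,1,2,\ldots$. A *gap* lies between two consecutive values of one attribute. A *partitioning* $P$ is a set of gaps, called *cuts*. It has $n+|P|$ base intervals.

An *itemset* $X$ specifies ranges for some quantitative attributes and values for some categorical attributes. A quantitative attribute that is not mentioned has its full range. The *support* $s(X)$ is the fraction of records that lie in $X$, and $X$ is *frequent* if $s(X)\ge m$.

The *hull* $X^P$ is obtained by extending each range of $X$ to the smallest union of base intervals containing it. A record is *added* if it lies in $X^P$ but not in $X$. We call $P$ *$K$-complete* if
$$s(X^P)\le K\,s(X)\quad\text{for every frequent }X.$$

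This holds exactly when the frequent itemsets over the base intervals form a $K$-complete set in the sense of [SA96]. Indeed, the hull is the smallest available generalization, and taking hulls commutes with dropping items. Notice that every partitioning is $(1/m)$-complete.

**Notation** We write $\mathrm{OPT}_K$ for the least number of cuts in a $K$-complete partitioning. All numerical parameters are rational, and $0<m<1$. We write $[k]$ for $\{1,\ldots,k\}$.

**Example** Fix $1<K<1/m$. Take records $1,\ldots,N$, with $N$ large and suitably divisible, and split the last $(1-m)N$ of them into $n$ equal groups. Record $j$ has value $N+j$ on attribute $i$ if it is in group $i$, and value $j$ otherwise.

The itemset "all values are at most $N$" has support $m$. Under equi-depth partitioning with at most $n$ intervals per attribute, its hull is the whole table.

Instead, cut the values $1..N$ into the same $b$ equal blocks on every attribute, and cut the values above $N$ into $b$ equal pieces. Consider the records added to any itemset.

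- Those added within pieces have support at most $2/b$.
- Those added above an upper end that lies in a block all belong to the lowest such block.
- Those added below a lower end that lies in a block belong to the highest such block, or to the group of the attribute having that end.

The total is at most $4/b+1/n$. For large $n$, a constant $b$ therefore gives a $K$-complete partitioning.

## 3 The Screen

A matching in a graph is *induced* if no other edge joins two of its vertices. We include a proof of the following result of [AMS13], since we need the construction to run in polynomial time.

**Lemma 1** *For every $\alpha>0$ there is a power of two $C$ with the following property. For fixed $0<\gamma\le 1/4$ and all large $V=C^d$, one can construct in time polynomial in $V$ a graph on a set $A$ of $V$ vertices such that*

- *at least $(1-\gamma)V^2$ ordered pairs are adjacent, and*
- *the edges are partitioned into induced matchings $M_1,\ldots,M_p$, each covering at most $\gamma V$ vertices, with $V\le p\le V^{1+\alpha}$.*

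**Proof:** Choose $C$ with $C^\alpha>18$, and let $A=[C]^d$. Let $\mu$ be the mean of $\|x-y\|^2$ over $A\times A$. Join distinct $x,y$ if $\big|\|x-y\|^2-\mu\big|\le d$. By Hoeffding's inequality, the fraction of non-adjacent pairs is at most $2e^{-2d/C^4}+1/V$.

Group the edges $xy$ by the sum $x+y$. There are at most $2^dV$ groups, and each is a matching. Two edges $xy$ and $x'y'$ in one group *conflict* if an edge joins them, say $xx'$. In that case the parallelogram law gives
$$\|x-y'\|^2=\tfrac12\big(\|x-y\|^2+\|x'-y'\|^2\big)-\|x-x'\|^2\le 2d.$$
The number of integer vectors of squared length at most $2d$ is at most $2^{2d}\big(\sum_{j\in\mathbb Z}2^{-j^2}\big)^d\le 9^d$. So an edge conflicts with at most $2\cdot 9^d$ others.

Coloring each group greedily gives at most $3\cdot18^dV$ induced matchings in all. Split each into $O(1/\gamma)$ parts covering at most $\gamma V$ vertices. Then $p\le V^{1+\alpha}$ for large $d$. Finally, $p\gamma V\ge(1-\gamma)V^2$ gives $p\ge V$. □

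Number the vertices covered by $M_i$ as $1,\ldots,h_i$. Let $r_i(a)$ be the number given to $a$, or $0$ if $M_i$ does not cover $a$. The functions $r_1,\ldots,r_p$ form the screen. The pair $(i,j)$, for $j\in[h_i]$, denotes the gap of $r_i$ just below the value $j$.

**Lemma 2** *Let $F$ be a set of at most $\gamma V^2$ gaps of the screen. There are thresholds $\theta_i\in\{0,\ldots,h_i\}$ and a set $A'\subseteq A$ with $|A'|\ge(1-2\gamma)V$ such that, for each $a\in A'$,*

- *exactly one index $i$ has $r_i(a)>\theta_i$, and*
- *for this index, $r_i(a)=\theta_i+1$ and $(i,r_i(a))\notin F$.*

**Proof:** Associate with an adjacent ordered pair $(a,b)$ the gap $(i,r_i(a))$, where $ab\in M_i$. Different pairs get different gaps. Hence at least $(1-2\gamma)V^2$ adjacent pairs have their gap outside $F$. Choose $b$ occurring as the second vertex in at least $(1-2\gamma)V$ of these pairs, and let $A'$ consist of the corresponding first vertices.

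If $M_i$ contains an edge $ab$ at $b$, set $\theta_i=r_i(a)-1$. Otherwise set $\theta_i=h_i$. For $a\in A'$, the matching containing $ab$ gives an index as required. Conversely, if $r_i(a)>\theta_i$, then $M_i$ covers both $a$ and $b$. Since $M_i$ is induced, it contains $ab$. □

Thus a record with values $r_1(a),\ldots,r_p(a)$, where $a\in A'$, is added to the itemset with ranges $[0,\theta_i]$.

## 4 Hardness at Every Nontrivial Level

**Theorem 1** *Fix $m$, $1<K\le K'<1/m$ and $0<\varepsilon<1$. Given a table with $n$ attributes, all quantitative, and a partitioning $P_0$ with three intervals per attribute, it is NP-hard to distinguish between the following cases:*

*(a) $P_0$ is $K$-complete;*

*(b) every $K'$-complete partitioning has more than $n^{2-\varepsilon}$ cuts.*

We reduce from Label Cover. An instance is a bipartite graph on $U\cup W$, regular on each side, with a map $\pi_{wu}:[R]\to[R]$ for each edge $wu$. A labeling $\lambda:U\cup W\to[R]$ satisfies this edge if $\pi_{wu}(\lambda(w))=\lambda(u)$. For every $\sigma>0$ there is a constant $R\ge1/\sigma$ for which it is NP-hard to tell whether some labeling satisfies all edges, or no labeling satisfies more than a $\sigma$ fraction [ALM+98] [Raz98] [Fei98].

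The intuition is as follows. We make a copy of the screen for each vertex of $W$ and each label. To have many records added, an itemset must use copies belonging to many vertices. Using a copy also drives some records out of the hull. These losses overlap if the labels are consistent, and otherwise they remove almost everything.

### 4.1 The Table

Choose $0<\gamma\le1/4$ such that
$$2\gamma\le m(K-1)\quad\text{and}\quad\frac{1-3\gamma}{m+3\gamma}>K'.$$
Set $\sigma=\gamma^4/2$ and $k=\lfloor\gamma R\rfloor$, so that $k\ge\gamma R/2$. By taking disjoint copies of the instance, assume $|W|\ge1/\gamma$. Take a screen with $\alpha=\varepsilon/5$ and with $V\ge(R|W|)^{1/\alpha}$ large but polynomially bounded. For $w\in W$ and $\ell\in[R]$, let
$$\Pi(w,\ell)=\{(u,\pi_{wu}(\ell)) : u\text{ adjacent to }w\}.$$

There is an attribute $(w,\ell,i)$ for each $w\in W$, $\ell\in[R]$ and $i\in[p]$. There is a *test record* $(a,w_0,Q)$ for each $a\in A$, $w_0\in W$ and $Q\in(U\times[R])^k$. Its value on $(w,\ell,i)$ is

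- the *top* value $h_i+1$, if some entry of $Q$ lies in $\Pi(w,\ell)$;
- otherwise, $r_i(a)$ if $w=w_0$, and $0$ if $w\ne w_0$.

Replicate the test records equally, and include all-zero records that make up exactly a fraction $m$ of the table. The partitioning $P_0$ has the intervals $\{0\}$, $[1,h_i]$ and $\{h_i+1\}$.

The table has polynomial size, because $k$ is a constant. Also $V\le n\le V^{1+2\alpha}$, so $n^{2-\varepsilon}\le\gamma V^2$ for large $V$.

### 4.2 Proof of Theorem 1

**Satisfiable instances give case (b).** Let $\lambda$ satisfy all edges, and let $P$ have at most $\gamma V^2$ cuts. Let $F$ contain the screen gap $(i,j)$ whenever $P$ cuts just below $j$ on some attribute $(w,\ell,i)$. Take $A'$ and the thresholds from Lemma 2. Let $X$ have range $[0,\theta_i]$ on each attribute $(w,\lambda(w),i)$. It contains the zero records, so it is frequent.

The set $\bigcup_w\Pi(w,\lambda(w))$ contains one pair for each $u$. A random $Q$ therefore meets it with probability at most $k/R\le\gamma$. If $Q$ misses it and $a\in A'$, then Lemma 2 shows that $(a,w_0,Q)$ is added to $X$. So at least a $1-3\gamma$ fraction of the test records is added. Hence $s(X)\le m+3\gamma$ and $s(X^P)\ge1-3\gamma$, and $P$ is not $K'$-complete.

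**Instances of value at most $\sigma$ give case (a).** Let $X$ be any itemset, and let $H=X^{P_0}$. The outer intervals of $P_0$ are single values. So each added record has a value in $[1,h_i]$ on some attribute where an end of the range of $X$ also lies in $[1,h_i]$. The record is then a test record $(a,w_0,Q)$, and the attribute has the form $(w_0,\ell,i)$. The range of $H$ on this attribute excludes $0$ or excludes the top value. We bound the support of each kind of added record by $\gamma$.

Suppose that the range excludes $0$. The record does not have the top value there, so $Q$ misses $\Pi(w_0,\ell)$. Every record $(a,w_1,Q)$ with $w_1\ne w_0$ then has value $0$ on this attribute and lies outside $H$. Thus each pair $(a,Q)$ accounts for at most one $w_0$. Added records of this kind have support at most $1/|W|\le\gamma$.

For the other kind, let $W'$ be the set of $w$ for which $H$ excludes the top value on some attribute $(w,\ell_w,i)$. Fix one such $\ell_w$ for each $w\in W'$. The added records in question have $w_0\in W'$, so we are done if $|W'|\le\gamma|W|$.

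Assume that $|W'|>\gamma|W|$, and put $\Pi=\bigcup_{w\in W'}\Pi(w,\ell_w)$. For every test record in $H$, the tuple $Q$ misses $\Pi$. For $u\in U$, let $d_u$ be the fraction of its edges going to $W'$, and let $L_u$ be the number of labels paired with $u$ in $\Pi$. By regularity, $\mathbb E_u d_u>\gamma$.

Label each $w\in W'$ by $\ell_w$, and label each $u$ by the label projected to it most often from $W'$. This satisfies at least a $d_u/L_u$ fraction of the edges at $u$, where $0/0$ is read as $0$. By the Cauchy–Schwarz inequality,
$$\sigma\ \ge\ \mathbb E_u\frac{d_u}{L_u}\ \ge\ \mathbb E_u\frac{d_u^2}{L_u}\ \ge\ \frac{\gamma^2}{\mathbb E_uL_u}.$$
So $\Pi$ has density at least $\gamma^2/(\sigma R)$ in $U\times[R]$. A random $Q$ misses it with probability at most
$$\exp\!\big(-k\gamma^2/(\sigma R)\big)\le e^{-1/\gamma}\le\gamma.$$

In all, $s(H)\le s(X)+2\gamma$. This is at most $Ks(X)$ when $X$ is frequent. □

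**Corollary 1** *Fix the parameters of Theorem 1, and assume $\mathrm P\ne\mathrm{NP}$. No polynomial-time algorithm always finds a $K'$-complete partitioning with at most $n^{1-\varepsilon}$ times as many intervals as the best $K$-complete one. No polynomial-time algorithm distinguishes $K$-complete partitionings from those that are not $K'$-complete.*

**Proof:** Apply Theorem 1 with $\varepsilon/2$. In case (a), the first algorithm would use at most $3n^{2-\varepsilon}<n^{2-\varepsilon/2}$ intervals, which is impossible in case (b). The second algorithm would distinguish the cases when run on $P_0$. □

## 5 Hardness with an NP Oracle

The difficulty in Theorem 1 lies in finding a bad itemset, which an NP oracle can do. We now show that a second difficulty remains.

**Theorem 2** *Fix $m$, $1<K<1/m$ and $0<\varepsilon<1$. Given a table with $n$ attributes, all quantitative, it is $\Sigma_2^p$-hard to distinguish between the following cases:*

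*(a) some $K$-complete partitioning has at most $n$ cuts;*

*(b) every $(K+1/n)$-complete partitioning has more than $n^{2-\varepsilon}$ cuts.*

We reduce from the $\Sigma_2^p$-complete problem of deciding a sentence $\exists y\,\forall z\,\psi(y,z)$. By padding, we assume that $y,z\in\{0,1\}^\ell$, that the formula $\psi$ has size at most $\ell$, and that $\ell$ is large.

### 5.1 A Succinct Hitting Set Problem

We use the extractors of [GUV09]. For every constant $\beta>0$ and all $\kappa\le N$, there is a polynomial-time map
$$\mathrm{Ext}:\{0,1\}^N\times[D]\to\{0,1\}^b,\qquad D=N^{O(1)},\quad b\ge(1-\beta)\kappa,$$
with the following property. If $x$ is uniform on any set of at least $2^\kappa$ strings and $j$ is independent and uniform on $[D]$, then $\mathrm{Ext}(x,j)$ is within statistical distance $1/4$ of uniform. The exponents depend only on $\beta$.

**Lemma 3** *For every $\alpha>0$ there is a constant $c$ with the following property. Let $A$ have size $V$, a power of two with $\ell^c\le V\le\ell^{c+1}$. From the sentence, one can construct in polynomial time a CNF formula $\varphi$ with at most $V^{1+\alpha}$ variables and clauses, including a variable $t_a$ for each $a\in A$, such that:*

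*(i) if the sentence is true, there is $S\subseteq A$ with $|S|\le V^\alpha$ such that every satisfying assignment makes $t_a$ true for some $a\in S$;*

*(ii) if the sentence is false, then for every $T\subseteq A$ with $|T|\ge V/2$, some satisfying assignment has $\{a:t_a\text{ is true}\}=T$.*

**Proof:** Take $N=\ell+1$, $\kappa=\lceil(1+\alpha/2)\log_2V\rceil$ and $1-\beta=1/(1+\alpha/2)$. Truncate the output of the extractor to $\log_2V$ bits, and view it as an element of $A$. Encode strings of length at most $\ell$ injectively by $N$ bits. For such a string $x$, let $\Gamma(x)\subseteq A$ be the set of its outputs over all $j\in[D]$.

Say that $x$ *avoids* $T$ if $\Gamma(x)\cap T=\emptyset$. If $|T|\ge V/2$, the extractor property shows that fewer than $2^\kappa$ strings avoid $T$.

Consider the following nondeterministic test of a set $T$.

1. Start with a list containing the empty string.
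2. Repeat $\ell$ times: replace the list by those one-bit extensions of its members that avoid $T$. Reject if there are more than $2^\kappa$ of them.
3. For each remaining $y$, guess $z$. Accept if $\psi(y,z)$ is false for all these pairs.

Suppose that $y^*$ witnesses the sentence. Let $S$ be the union of $\Gamma(x)$ over the nonempty prefixes $x$ of $y^*$, so that $|S|\le\ell D$. If $T$ misses $S$, then either a list overflows or $y^*$ reaches Step 3. In both cases the test rejects. If the sentence is false and $|T|\ge V/2$, then no list overflows and suitable guesses exist.

The test has a circuit of size $V^{1+\alpha/2}\ell^{O(1)}$, whose inputs are the bits $t_a$ describing $T$ and the guesses. To see this, store each list in an array of $2^{\kappa+1}$ flagged entries. Each round makes $O(2^\kappa D)$ membership queries to $T$. Answer them together by sorting them with the pairs $(a,t_a)$, copying each bit $t_a$ along its run, and sorting back. One more sort compacts the list. Sorting networks [Bat68] do all this with polylogarithmic overhead.

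Since $\log_2V\le\ell$, the exponent of $\ell$ in the circuit size does not depend on $c$. Convert the circuit to CNF with one new variable per gate. A sufficiently large $c$ gives the stated bounds on $\varphi$ and $S$. □

### 5.2 The Table

Let $\delta=K-1$ and $\alpha=\varepsilon/7$. Choose $0<\gamma\le1/4$ with
$$2\gamma<m\le\frac{1-2\gamma}{K+\gamma}.$$
Take a screen and a formula $\varphi$ on the same set $A$. This is possible because, for large $\ell$, some power of $C$ lies between $\ell^c$ and $\ell^{c+1}$.

Let $\varphi$ have $q$ variables. A *forbidden set* is a pair $\{x,\neg x\}$, or the set of negations of the literals of a clause. For a set $\Lambda$ of literals, let $f(\Lambda)$ be the number of forbidden sets it contains, and define
$$\Phi(\Lambda)=|\Lambda|-(q-1)-2f(\Lambda).$$
Since $|\Lambda|\le q+f(\Lambda)$, we have $\Phi(\Lambda)\le1-f(\Lambda)$. It follows that $\Phi(\Lambda)=1$ if $\Lambda$ is a satisfying assignment, and $\Phi(\Lambda)\le0$ otherwise.

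The table has the $p$ screen attributes and a 0/1 attribute for each of the $2q$ literals. A record *requires* the literals on which it has value 1. For each $a\in A$ there is a *module* of weighted records, all of which require $t_a$:

| Record | Screen values | Also requires | Weight |
|---|---|---|---|
| one *exposed* record | $r_i(a)$ | nothing | $\delta B$ |
| an exposed record for each literal | $r_i(a)$ | that literal | $\delta$ |
| one *plain* record | $0$ | nothing | $B+q-1$ |
| a plain record for each forbidden set | $0$ | that set | $2$ |

Each module has weight $KB+Z$, where $Z$ does not depend on $B$ and $V\le Z=O(V^{1+\alpha})$. We set $B=\lceil Z/\gamma\rceil$. After multiplying by the denominator of $\delta$, the weights become polynomially bounded multiplicities.

Finally, we pad the table with constant attributes until $n=\lceil V^{1+3\alpha}\rceil$. Then $n^{2-\varepsilon}\le\gamma V^2$ for large $V$.

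### 5.3 Proof of Theorem 2

**True sentences give case (a).** Take $S$ from Lemma 3. Let $P$ cut every literal attribute, and also every gap $(i,r_i(a))$ with $a\in S$ and $r_i(a)>0$. Then $|P|\le2q+p|S|\le n$.

A screen attribute is nonzero on at most a $\gamma$ fraction of the table. A literal attribute is nonzero on at most a $\gamma+1/V\le2\gamma$ fraction. Since $2\gamma<m$, every range of a frequent itemset $X$ starts at $0$. Let $\Lambda$ be the set of literals whose range in $X$ is $[0,1]$, and let $T=\{a:t_a\in\Lambda\}$.

Define the *excess* of a module as its added weight minus $\delta$ times its weight in $X$. We must show that the total excess is at most zero.

Modules outside $T$ do not meet $X^P$, so their excess is zero. In a module of $T$, no plain record is added, and the plain records in $X$ weigh $B+q-1+2f(\Lambda)$. The added exposed records weigh at most $\delta(B+|\Lambda|)$. So the excess of this module is at most $\delta\Phi(\Lambda)$.

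We are therefore done unless $\Lambda$ is a satisfying assignment. In that case, some $a$ lies in $S\cap T$. No record of module $a$ is added: if $r_i(a)$ is above the range of $X$, then the cut just below $r_i(a)$ keeps the record out of the hull. This module has excess at most $-\delta B$. The total excess is then at most $\delta(V-B)\le0$.

**False sentences give case (b).** Let $P$ have at most $\gamma V^2$ cuts, and apply Lemma 2 to its cuts on the screen. Since $|A'|\ge V/2$, Lemma 3 gives a satisfying assignment $\Lambda$ with $\{a:t_a\in\Lambda\}=A'$. Let $X$ have ranges $[0,\theta_i]$ on the screen, $[0,1]$ on the literals in $\Lambda$, and $[0,0]$ on the other literals.

Modules outside $A'$ do not meet $X$. Each module in $A'$ has weight exactly $B+q-1$ in $X$, and added weight at least $\delta(B+q)$. Hence $s(X)\ge(1-2\gamma)/(K+\gamma)\ge m$. Moreover,
$$\frac{s(X^P)}{s(X)}\ \ge\ K+\frac{\delta}{B+q-1}\ >\ K+\frac1n,$$
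because $B+q=O(V^{1+\alpha})=o(n)$. □

**Corollary 2** *For fixed $m$ and $1<K<1/m$, deciding whether $\mathrm{OPT}_K$ is at most a given number is $\Sigma_2^p$-complete. Unless $\mathrm P^{\mathrm{NP}}=\Sigma_2^p$, no polynomial-time algorithm with an NP oracle approximates the least number of intervals within $n^{1-\varepsilon}$, for any fixed $\varepsilon>0$.*

**Proof:** The decision problem asks whether there is a small $P$ such that every $X$ passes a polynomial-time test, so it is in $\Sigma_2^p$. Theorem 2, applied with $\varepsilon/2$, gives both hardness claims. □

## 6 Algorithm

We now remove both obstacles. Let $K>1$ and $\tau>0$, and put
$$K'=1+(1+\tau)(K-1),\qquad\rho=K(1+1/\tau).$$
A *checker* takes a partitioning $P$ of the given table. It either confirms that $P$ is $K'$-complete, or returns a frequent $X$ with $s(X^P)>K's(X)$. A checker can be implemented in polynomial time with an NP oracle.

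### 6.1 Locating the Optimal Cuts

Suppose that the checker returns $X$, and let $H=X^P$. Each range of $X$ has two *ends*. The *margin* of an end $e$ is the set of gaps between $e$ and the corresponding end of $H$. The margins are disjoint, and each lies inside one base interval of $P$.

Every added record lies beyond at least one end of $X$. Assign it to any one such end. Let $p_e$ be the fraction of the added records assigned to $e$, so that $\sum_ep_e=1$.

**Lemma 4** *Let $P^*$ be any $K$-complete partitioning, and let $E$ be the set of ends whose margins contain a cut of $P^*$. Then $\sum_{e\in E}p_e\ge1/\rho$.*

**Proof:** Form $Y$ from $X$ by moving each end in $E$ out to the corresponding end of $H$. Then $Y$ generalizes $X$, so it is frequent. The other margins contain no cut of $P^*$, so $Y^{P^*}$ contains $H$. Since $P^*$ is $K$-complete, $s(Y)\ge s(H)/K$.

A record in $Y$ but not in $X$ is an added record, and all the ends it lies beyond are in $E$. It was therefore assigned to an end in $E$. With $x=s(H)/s(X)>K'$, we get
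$$\sum_{e\in E}p_e\ \ge\ \frac{s(Y)-s(X)}{s(H)-s(X)}\ \ge\ \frac{x/K-1}{x-1}\ \ge\ \frac{K'/K-1}{K'-1}\ =\ \frac1\rho.$$
The last inequality holds because $(x/K-1)/(x-1)$ increases with $x$. □

### 6.2 Reweighting the Gaps

The algorithm uses equi-depth partitioning, but measures depth by learned weights instead of support. Let $G$ be the number of gaps, let $0<\eta\le1/2$, and put $c=(1+\eta)\rho$.

First submit the empty partitioning to the checker, and return it if it is accepted. Otherwise try $q=1,2,\ldots$ in turn. For each $q$, give every gap weight 1 and run $\lfloor6\rho q\ln G/\eta^2\rfloor+1$ rounds. A round has three phases.

1. **Cut Phase.** Let $w$ be the total weight. Scan the gaps of each attribute in order, keeping a running sum of their weights. Whenever the sum reaches $w/(cq)$, cut the current gap and reset the sum.
2. **Check Phase.** Submit this partitioning to the checker, and return it if it is accepted.
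3. **Update Phase.** For each end $e$ of the returned itemset, multiply the weight of every gap in its margin by $1+\eta p_e$.

**Theorem 3** *For every table and minimum support, the algorithm returns a $K'$-complete partitioning with at most*
$$(1+\eta)\,K\,(1+1/\tau)\cdot\mathrm{OPT}_K$$
*cuts. Its running time, counting each call to the checker as one step, is polynomial in the input size, $\rho$ and $1/\eta$.*

**Proof:** If $\mathrm{OPT}_K=0$, the empty partitioning is accepted. Otherwise, each cut in the Cut Phase uses up weight at least $w/(cq)$, so there are at most $cq$ cuts. It suffices to show that the algorithm stops if it reaches $q=\mathrm{OPT}_K$. Let $P^*$ be a $K$-complete partitioning with $q$ cuts.

The gaps inside any base interval weigh less than $w/(cq)$, and hence so does any margin. An update therefore multiplies the total weight by at most $1+\eta/(cq)$.

On the other hand, $1+\eta p_e\ge(1+\eta)^{p_e}$. By Lemma 4, an update multiplies the product of the weights of the cuts in $P^*$ by at least $(1+\eta)^{1/\rho}$. This product is at most the $q$-th power of the total weight. After $t$ updates, we thus have
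$$(1+\eta)^{t/\rho}\le G^q\exp(\eta t/c).$$
Taking logarithms gives
$$\frac t\rho\left(\ln(1+\eta)-\frac\eta{1+\eta}\right)\le q\ln G.$$
Since $\ln(1+\eta)\ge\eta-\eta^2/2$ and $\eta\le1/2$, the bracket is at least $\eta^2/6$. So $t\le6\rho q\ln G/\eta^2$, and some round is accepted.

Finally, $q\le G$. The number of rounds and the bit lengths of the weights are therefore polynomially bounded. □

The same ratio holds for the number of intervals. For example, we can reach level 2 with about three times as many intervals as the best partitioning needs for level 1.5, whatever the number of attributes and the minimum support.

**Corollary 3** *Suppose that completeness, both in the output and in $\mathrm{OPT}_K$, is required only for itemsets with at most $k$ items, for a fixed $k$. Then the guarantee of Theorem 3 is achieved in polynomial time without an oracle.*

**Proof:** The checker can enumerate all such itemsets. The itemset $Y$ in Lemma 4 mentions only attributes that $X$ mentions, so the proofs are unchanged. □

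### 6.3 The Price of Small Slack

If we have only a checker, the term $1/\tau$ cannot be avoided. Here $m$ and $K$ are part of the input, and we count cuts.

**Theorem 4** *Fix $0<\tau<1/2$ and $0<\varepsilon<1$. It is NP-hard to find a $K'$-complete partitioning with at most $(\lceil1/\tau\rceil-1-\varepsilon)\,\mathrm{OPT}_K$ cuts. This holds on a family of inputs that have one categorical attribute, $K\le1+\varepsilon$, and a polynomial-time checker.*

**Proof:** Let $k=\lceil1/\tau\rceil\ge3$. Minimum vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\varepsilon$ [DGKR05]. Take such a hypergraph without isolated vertices, and let $B$ be an integer just larger than both $k/\varepsilon$ and the number of edges.

The table has a 0/1 quantitative attribute for each vertex, and a categorical attribute naming an edge. Each edge has a group of $B+k$ records. Of these, $B$ are zero on all vertex attributes. Each of the other $k$ has a single 1, one record for each vertex of the edge. Set the minimum support to $B$ records, and let $K=1+(k-1)/B$. A partitioning is now just a set of vertices.

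Fewer than $B$ records have a 1 on any given attribute, so all ranges of a frequent itemset start at $0$. In each group allowed by its categorical item, if it has one, the itemset contains at least $B$ records. Its hull adds at most one record for each uncut vertex of that edge. Hence a vertex cover is $K$-complete.

If some edge has no cut vertex, consider the itemset that names this edge and sets its vertices to $0$. It is frequent, and its hull has $1+k/B$ times its support. This exceeds $K'$, since $\tau(k-1)<1$.

So the $K$-complete and the $K'$-complete partitionings are both exactly the vertex covers. A checker need only look for an uncovered edge. □

As $\eta$ and $\varepsilon$ tend to zero, the ratio of Theorem 3 on these inputs tends to $1/\tau+1$. This is within an additive 2 of the lower bound.

## 7 Conclusions

Equi-depth partitioning can use $\Theta(n)$ times as many intervals as a table needs. We showed that, for fixed parameters and itemsets of any length, no polynomial-time algorithm improves this ratio to $n^{1-\varepsilon}$ unless P = NP. This remains true if the algorithm may output any fixed nontrivial level. It also remains true if the algorithm keeps the level and has an NP oracle, unless the polynomial hierarchy collapses. With both a checker and fixed slack in the level, a constant ratio is achievable.

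**Future Work:**

- Our lower bounds determine the exponent of $n$, but not the lower-order factors in the best ratio.
- Theorem 4 has $K$ close to 1. We do not know whether the factor $K$ in Theorem 3 is needed when $K$ is large.
- We have not tested the algorithm on real data, where the cost of the checker would decide its usefulness.
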